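# Boundary Estimation With Mobile Sensors: The Optimal Tradeoff Between Samples, Distance, and Error

Claude

*Autonomous unpublished manuscript*

***Abstract*—A mobile sensor starts on the boundary of an unknown planar region and takes binary measurements, each independently wrong with probability at most $p<1/2$. The boundary is a simple closed curve of length at most one, and it need not be smooth. We determine, up to constant factors, the smallest worst-case expected area error achievable with $n$ samples and travel distance $d$, when both budgets are counted in expectation and exceed a constant. The answer is**

$$\frac{\log(n\Lambda)}{n}+\frac{\Lambda}{d^2},$$

**where $\Lambda\le1$ is a known bound on the diameter of the piece of boundary that a neck of width $1/n$ can cut off. The formula holds for every neck modulus satisfying mild monotonicity and size conditions. With no restriction on necks, error $\varepsilon$ takes $\Theta(\varepsilon^{-1}\log(1/\varepsilon))$ samples and $\Theta(\varepsilon^{-1/2})$ distance, and one algorithm attains both. Error $O(1/n)$ is possible exactly when the modulus is linear near zero, which is the case of quasicircles, and bounded travel then suffices. Noise affects only the constants.**

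***Index Terms*—Active learning, level set estimation, minimax rates, mobile sensors, environment monitoring.**

## I. Introduction

An aerial vehicle that maps a wildfire spends time on each measurement and on the flight between measurements. Its operator would like to know how much of each is needed for a given accuracy, and whether one can be exchanged for the other.

Stalley, Wang, Dasarathy, and Lipor [1] answered this question for boundaries that a grid can resolve. Their Cut Pursuit (CuP) algorithm follows the boundary from cell to cell. With $n$ noiseless samples it reaches error $O(1/n)$ and travels a constant multiple of the boundary length. The guarantee assumes that the inside and the outside both remain connected on the grid. This can fail when the region has a narrow neck, such as a thin strip of burned ground leading to a second burn. A sensor that follows the boundary can step over the neck and lose everything behind it. The authors leave open a more precise description of the regions that their approach covers.

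In this work, we solve the minimax problem for simple closed curves of finite length, with necks of any prescribed severity and with noisy measurements. Three findings follow.

1. Smoothness is not needed for active learning to help. A uniform grid of $n$ points gives error of order $n^{-1/2}$. Finite length and connectedness alone allow error $\log n/n$, and the logarithm is necessary even without noise.
2. Travel has an exact price. On the same class, distance $d$ forces error of order $1/d^2$, however many samples are taken.
3. When necks are restricted, the two resources can be exchanged. More samples expose thinner necks, which shrinks the area that must be searched. We find the rate of exchange and the resulting minimum mission time.

The key idea is to send *scouts* away from the known boundary, with density inversely proportional to the distance from it. A scout that sees an unexpected label restarts the pursuit there. We show that the area lost between two discoveries is paid for by the length of boundary between them. Hence the error does not accumulate over scales.

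## II. Problem Formulation & Related Work

Let $B\subset\mathbb R^2$ be the closed region bounded by a simple closed curve $\partial B$. The *label* $g(x)$ is $1$ for $x\in B$ and $0$ otherwise. Write $\Omega_1$ for the interior of $B$ and $\Omega_0$ for the complement of $B$. A sample at $x$ returns $g(x)$, flipped with probability $p(x)\le p$, where $p<1/2$ is known. Flips are independent, and locations may be sampled repeatedly.

The sensor starts at the origin $o\in\partial B$; this plays the role of the initial cut edge in [1]. It chooses locations adaptively, possibly at random, and outputs a set $\hat B$. Let $N$ be the number of samples and $D$ the length of its path. The *error* is $\operatorname{area}(\hat B\triangle B)$.

A *neck modulus* is a nondecreasing function $\omega$ on $(0,\infty)$ such that $\omega(t)/t$ is nonincreasing and at least $50$. The last condition leaves room for corners and bumps.

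*Assumption 1:* The curve $\partial B$ passes through $o$ and has length at most $L$. Any two distinct points $x,y\in\partial B$ are joined by an arc of $\partial B$ of diameter at most $\omega(|x-y|)$.

The choice $\omega(t)=L+50t$ places no restriction on necks. The choice $\omega(t)=\kappa t$ is Ahlfors' three-point condition, which characterizes quasicircles [14]. Intermediate moduli allow cusps and long thin necks.

Let $R(n,d)$ be the infimum of the worst-case expected error over algorithms with $\mathbb EN\le n$ and $\mathbb ED\le d$. The budgets and the worst case range over all regions satisfying Assumption 1 and all noise functions $p(x)\le p$. The algorithm may know $L$ and $\omega$.

Logarithms are base two. The symbols $\lesssim$, $\asymp$, and $O(\cdot)$ hide constants that depend only on $p$, unless stated otherwise. For a square $Q$, the concentric square with $k$ times the side is $kQ$. Two closed squares *touch* if they intersect.

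### A. Related Work

Minimax rates for active boundary estimation were first studied without travel costs. Castro and Nowak [4] treat boundaries that are graphs of Hölder functions, and [5] adapts to unknown smoothness. For box-counting boundaries in the plane, Castro, Willett, and Nowak [3] prove a lower bound of order $1/n$. They approach it under an additional assumption that excludes cusps. The $S^2$ algorithm [2] is optimal up to logarithms under conditions on the labeled grid, and its bound depends on the size of the smallest component. Both [1] and [2] handle noise by repetition, which costs a logarithmic factor.

Path length is analyzed in [6] for a coarse-to-fine sensing scheme. Tradeoffs between samples and distance are derived in [7]–[9] for a threshold on a line, and are applied in the plane through transects. Most related to our work is [1], whose guarantees concern exact recovery of a grid cut with two connected sides. We know of no earlier matching bounds in samples, distance, and error for general curves of finite length.

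Several of our tools are borrowed. Exploring the neighbors of known cut edges is the idea of [1], [2]. Dasgupta and Freund [10] refine where neighborhoods disagree, and they use persistent random priorities to share samples between scales. Our ranks are the same device, with a different density and analysis. Sequential tests that avoid repetition are standard in noisy computation [11]. We also use balanced quadtrees [12] and contour counting from percolation [13].

## III. Algorithm Description & Analysis

We call the algorithm *Cut Pursuit with Scouts* (CuPS). Rescale so that $L=1$. The inputs are $n$ and two powers of two, a scale $s\le1$ and a resolution $w\ge2$, satisfying

$$w\log w\le ns. \tag{1}$$

In particular, $ns\ge w$. The scale $s$ will be about $\omega(1/n)$, which is how far from the known boundary a piece of $B$ can hide.

**Measurements.** Replacing each sample by the majority of a constant number of samples, we may assume $p\le1/16$. Given an integer $h$, we use three operations.

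- A *vote* returns the majority of $h$ samples at a point.
- A *probe for $b$* takes up to $h$ samples at a point. It rejects as soon as a strict majority of the samples so far differ from $b$. It accepts if this never happens.
- A *search for $b$* probes the points of a list $Z$ in order and stops at the first acceptance. It *fails* if there is none.

Think of the samples for each vote and probe as drawn in advance. A point is *clear* if the probe for its true label would accept. By the gambler's ruin formula, points are clear independently with probability at least $1-p/(1-p)\ge1/2$. A search for $b$ can fail only if $Z$ has no clear point of label $b$.

By Chernoff's bound, a vote errs, or a probe accepts a false label, with probability at most $(4p(1-p))^{h/2}\le2^{-h}$. A probe for a false label uses at most $1/(1-2p)\le2$ samples on average. A search makes at most two probes for a true label on average. Its expected number of samples is therefore at most

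$$2|Z|+2h. \tag{2}$$

**Stage 1 (pursuit).** Let $\sigma=\min\{ws,1\}$, and take a grid of side $\sigma$ with a uniformly random shift. Let $Q_0$ be the cell containing $o$. If $\sigma=1$, let $U$ consist of the nine cells of $3Q_0$, label everything else $0$, and go to Stage 2.

Otherwise, the *board* consists of the cells within $1/\sigma$ steps of $Q_0$, counting diagonal steps. It contains $B$, and everything outside it is labeled $0$. The *seeds* are $Q_0$, the square rings of cells at $1,2,4,\dots,1/\sigma$ steps from $Q_0$, and a row of cells joining $Q_0$ to the outermost ring. There are $O(1/\sigma)$ seeds.

Fix a large absolute constant $A$. Divide each grid edge into $M=\lceil An\sigma\rceil$ equal parts and place a *marker* at each midpoint. When an edge is first needed, search its markers for both labels, with $h=A+\lceil\log M\rceil$. The edge has *state* $b$ if the search for $b$ is the only one that succeeds. Otherwise it has no state. A cell is *quiet* if it is not a seed and the twelve edges incident to its corners all have the same state.

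By depth-first search, the sensor finds the edge-connected component $U$ of non-quiet board cells that contains the seeds. Let $V$ be an edge-connected component of the rest of the board. Both $V$ and its complement in the grid are edge-connected, so $\partial V$ is a simple closed polygon by planar duality. Any two consecutive edges of $\partial V$ are among the twelve edges of one quiet cell. Hence all edges of $\partial V$ have the same state, and we give $V$ this label.

**Stage 2 (screening).** The cells of $U$ are processed recursively. A cell of side $s$ goes to Stage 3. Consider a cell $Q$ of side $t=ks$ with $k\ge2$. If $o\in5Q$, divide $Q$ into four.

Otherwise, form a list $Z$ from $w/k$ independent uniform points of $Q$ and $\lceil12tn/\sqrt k\rceil$ equally spaced points of $\partial(3Q)$. Search $Z$ for both labels, using fresh samples and $h=4+\lceil\log|Z|\rceil$. If the search for $1$ fails, label $Q$ with $0$. If only the search for $0$ fails, label $Q$ with $1$. If both succeed, divide $Q$ into four.

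**Stage 3 (scouting).** Divide the cell $Q$ into $w\times w$ *pixels*, each sampled at its center, and set $h=10\log w$. Give each pixel an independent *rank* with

$$\mathbb P(\text{rank}\ge t)=1/t,\qquad t\ge1.$$

A *block* is a dyadic square of pixels. The *scouts* of a block with side $t$ pixels are its pixels of rank at least $t$. To *test* a block, label it by a vote at its lower left pixel. If $t>1$, also search its scouts for the opposite label, and call the block *mixed* if this search succeeds. The outcome of each vote and probe at a pixel is stored and reused.

The algorithm maintains a partition of $Q$ into tested blocks, called *leaves*. A leaf of side $t>1$ is *unstable* if

- (a) it is mixed,
- (b) it touches a leaf of side at most $t$ with a different label, or
- (c) it touches a leaf of side at most $t/4$.

**Algorithm 1:** Stage 3 of CuPS.

```
Input: cell Q, resolution w
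Initialize: draw the ranks and test Q
if Q is mixed then Split(Q)
Output: the leaves and their labels

procedure Split(P)
  replace P by its four children and test them
  while some child of P is a leaf that is unstable
        or makes another leaf unstable do
    move to that unstable leaf P'
    Split(P')
    move back to P
  end while
```

No leaf is unstable at termination. Indeed, among the one or two leaves involved in an instability, consider one created last. The call that created it could not have left its loop.

### A. Theoretical Results

*Theorem 1:* There is a constant $K$, depending only on $p$, with the following property. Let $L>0$, let $\omega$ be a neck modulus, and let $n\ge K$ and $KL\le d\le\infty$. Put $\Lambda=\min\{L,\omega(L/n)\}$. Then

$$R(n,d)\asymp\frac{L^2}{n}\log\frac{n\Lambda}{L}+\frac{L^3\Lambda}{d^2}. \tag{3}$$

CuPS attains the upper bound. The lower bound holds even for noiseless samples.

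*Proof:* By scaling, take $L=1$. The lower bound is Theorem 4 below. For the upper bound, let $K_1\ge1$ be the constant in Theorem 3 below, and put $n'=n/K_1$. Let $s$ be the smallest power of two that is at least $\min\{1,\omega(1/n')\}$. Then $\Lambda\le s\le2K_1\Lambda$, and $n's\ge50$ if $K$ is large.

Condition (4) of Theorem 3 holds with $n'$ in place of $n$. This is trivial if $s=1$, and otherwise follows from the two monotonicity properties of $\omega$. Let $w$ be the largest power of two with $w\log w\le n's$ and $K_1\sqrt w\le d$. For large $K$ we have $w\ge2$. Run with inputs $n',s,w$, CuPS meets both budgets. By maximality of $w$, its expected error is

$$O(s/w)\lesssim\frac{\log(n's)}{n'}+\frac{s}{d^2}\lesssim\frac{\log(n\Lambda)}{n}+\frac{\Lambda}{d^2}.\qquad\blacksquare$$

We use three classical facts.

- **(F1)** A connected compact set of length $\lambda$ meets $O(1+\lambda/t)$ cells of a grid of side $t$.
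- **(F2)** Any $m$ points in a square of side $t$ can be toured in distance $O(t(1+\sqrt m))$ [15].
- **(F3)** A curve of length at most $1$ meets the lines of a uniformly shifted grid of side $\sigma$ in at most $2/\sigma$ points on average. This follows from Banach's indicatrix theorem [16], applied to each coordinate.

We first analyze Stage 3, which needs no assumption on necks.

*Theorem 2:* Let $Q$ be a square of side $s$ and let $B$ be any closed set. Suppose that a connected compact set $X\subset Q$ of length at most $\ell s$ contains both $\partial Q$ and $Q\cap\partial B$. Then Stage 3, started in $Q$ and given neither $X$ nor $\ell$, satisfies

$$\mathbb EN\lesssim\ell w\log w,\qquad\mathbb ED\lesssim\ell s\sqrt w,\qquad\mathbb E[\text{error in }Q]\lesssim\ell s^2/w.$$

*Proof:* Take the pixel side as the unit of length, and use the maximum norm. Let $G$ be the event that all votes are correct and no probe accepts a false label. Then $\mathbb P(G^c)\le2w^22^{-h}=2w^{-8}$. Samples, distance, and error are always $O(w^2\log w)$, so $G^c$ contributes $O(1)$ to each expectation.

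*Costs.* We claim that on $G$, every split block $P$ of side $t$ is within distance $t$ of $X$. In cases (a) and (b), the convex set $3P\cap Q$ contains both labels, so it meets $X$. In case (c), $P$ touches a previously split block of side at most $t/2$, and the claim follows by induction.

By (F1), the blocks tested on $G$ thus belong to a fixed family with $O(\ell w/t)$ blocks of each side $t$. A block of side $t$ has $t$ scouts on average. By (2) and (F2), its test costs $O(t+h)$ samples and $O(t^{3/2})$ distance on average.

In Algorithm 1, $P'$ touches or lies in $P$, and its side is at least half that of $P$. The trip to $P'$ and back is therefore proportional to the side of $P'$, and each block is split at most once. Summing over $t=1,2,4,\dots,w$ gives $O(\ell w\log w)$ samples and $O(\ell w^{3/2})$ distance. In the original units, this distance is $O(\ell s\sqrt w)$.

*The final partition.* Let $\hat g(v)$ be the label of the final leaf containing pixel $v$. By (b), touching leaves with different labels are both single pixels. This has two consequences.

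(i) Call a maximal edge-connected set of pixels with the same true label a *component*. On $G$, the estimate $\hat g$ is constant on each component. Otherwise two adjacent pixels of the component would be single-pixel leaves with different labels, although both votes are correct.

(ii) Suppose $\hat g(u)\ne\hat g(v)$ and $\|u-v\|\le\Delta$, where $\Delta\ge1$. Then the leaf of $v$ has side at most $2\Delta$. To see this, suppose its side is $t>2\Delta$. By (b) and (c), every leaf touching it has the same label and side at least $t/2$. These leaves cover its $t/2$-neighborhood in $Q$, which contains $u$, a contradiction.

*Ordering the components.* Let $\mathcal X$ be the set of pixels that touch a pixel meeting $X$. It is connected under touching, and $|\mathcal X|\lesssim\ell w$. A component $E$ occupies $\operatorname{diam}E+1$ rows or columns. In each of them, an extreme pixel of $E$ borders either $\partial Q$ or the opposite label, so it belongs to $\mathcal X$. Hence $\operatorname{diam}E+1\le|E\cap\mathcal X|$.

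Fix a label $b$. A depth-first walk visits all of $\mathcal X$ in at most $2|\mathcal X|$ steps. List the components $E_1,\dots,E_m$ of label $b$ in order of first visit, and let $a_j$ be the first pixel of $E_j$ visited. Define

$$\tau_0=0,\qquad\tau_1=w,\qquad\tau_j=\tau_{j-1}+\|a_j-a_{j-1}\|+\operatorname{diam}E_j\quad(j\ge2).$$

Then $\tau_m\le w+3|\mathcal X|\lesssim\ell w$. For $1\le i<j$, every pixel of $E_j$ is within distance $\tau_j-\tau_i$ of $a_i$. This ordering depends on $B$ and is used only in the analysis.

*Error.* Define *hits* recursively. Let $i(j)$ be the last hit before $j$, or $0$ if there is none, and put $\Delta_j=\tau_j-\tau_{i(j)}\ge1$. The index $j$ is a hit if $E_j$ contains a clear pixel of rank at least $2\Delta_j$.

On $G$, the component of every hit is labeled correctly. We prove this by induction on $j$. Let $v\in E_j$ be a pixel witnessing the hit, and suppose $\hat g(v)\ne b$. The leaf of $v$ has side at most $2\Delta_j$. If $i(j)=0$, this holds because $\Delta_j\ge w$. Otherwise it follows from (ii) with $u=a_{i(j)}$.

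This leaf is not a single pixel, because votes are correct. So $v$ is a clear scout of the leaf and has the opposite label. The leaf is then mixed, which is impossible. Thus $\hat g(v)=b$, and (i) extends this to all of $E_j$.

Now condition on the ranks and the clear pixels in $E_1,\dots,E_{j-1}$. This fixes $\Delta_j$. Let $q$ be the conditional probability that $j$ is not a hit, and put $x=|E_j|/(4\Delta_j)$. Then

$$q\le\Big(1-\frac1{4\Delta_j}\Big)^{|E_j|}\le e^{-x}\le\frac1{1+x}.$$

This gives $|E_j|\,q\le4\Delta_j(1-q)$. The values $\Delta_j$ at successive hits telescope, so

$$\mathbb E\sum_{j\text{ not a hit}}|E_j|\le4\,\mathbb E\sum_{j\text{ a hit}}\Delta_j\le4\tau_m\lesssim\ell w.$$

Apply this to both labels. A pixel that misses $X$ has constant true label, and $O(\ell w)$ pixels meet $X$. The expected error is therefore $O(\ell w)$ pixels, each of area $s^2/w^2$. ■

Theorem 2 also applies to regions with several boundary curves. By (F2), any $m$ curves in $Q$ can be joined to $\partial Q$ with additional length $O(s\sqrt m)$.

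Next, we analyze the full algorithm.

*Theorem 3:* Let $n,s,w$ satisfy (1). Suppose that $\partial B$ passes through $o$, has length at most $1$, and joins any two of its points $x,y$ by an arc of diameter at most

$$s\max\{1,n|x-y|\}. \tag{4}$$

Then CuPS satisfies $\mathbb EN\le K_1n$, $\mathbb ED\le K_1\sqrt w$, and $\mathbb E[\text{error}]\le K_1s/w$, where $K_1$ depends only on $p$.

*Proof:* If $\sigma=1$, Stage 1 takes no samples, makes no error, and leaves $|U|=9$. In analyzing that stage we therefore assume $\sigma=ws<1$, and we condition on the grid shift except when using (F3).

*Cost of Stage 1.* Call an edge *faulty* if it misses $\partial B$ and does not have its true label as its state. Edges are faulty independently, with probability at most $2^{-M}+M2^{-h}\le2^{1-A}$.

The *core* consists of the seeds and the cells $Q$ for which $3Q$ meets $\partial B$. It has $O(1/\sigma)$ cells. Every non-quiet cell outside the core has a faulty edge among its twelve.

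If a cell $Q\in U$ is $r\ge1$ steps from the core, it begins a self-avoiding path of $r$ such cells. There are at most $4^r$ paths and $12^r$ ways to choose an edge for each cell. An edge serves at most six cells, so at least $r/6$ of the chosen edges are distinct. For large $A$,

$$\mathbb P(Q\in U)\le\big(48\cdot2^{(1-A)/6}\big)^r\le4^{-r}.$$

There are $O(r/\sigma)$ cells at $r$ steps from the core. Therefore

$$\mathbb E|U|\le\sum_Q\sqrt{\mathbb P(Q\in U)}\lesssim1/\sigma. \tag{5}$$

The sensor inspects only $U$ and its neighbors. Each inspection takes distance $O(\sigma)$ and, by (2), $O(M)$ samples on average given the past. Stage 1 thus uses $O(n)$ samples and $O(1)$ distance on average.

*Error of Stage 1.* Suppose a point $z\in\Omega_b$ lies inside a component $V$ labeled $1-b$. Then $\partial V$ carries no clear marker of label $b$. Apply Lemma 1 below to $\Gamma=\partial V$. There are two cases.

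In the first case, $\partial V\subset\Omega_b$. Then $\partial V$ is a grid cycle with no clear marker, and it uses an edge of a cell of $U$. For each cell $Q$, let $Y_Q$ be the largest squared length of a cycle that uses an edge of $Q$ and has no clear marker, or $0$ if there is none. Then

$$\mathbb EY_Q^2\le\sum_{k\ge4}4\cdot3^k(k\sigma)^4\,2^{-Mk}\lesssim\sigma^42^{-M}.$$

The total area of such components is at most $4\sum_{Q\in U}Y_Q$. By the Cauchy–Schwarz inequality and (5), its expectation is $O(\sigma2^{-M/2})$. Since $M\ge n\sigma\ge w$ and $\sigma=ws$, this is $O(s/w)$.

In the second case, Lemma 1 gives an arc $\alpha$ of the grid with no clear marker in its interior. Let $x\in\partial B$ be an endpoint of $\alpha$. Let $\rho_x$ be the supremum of the lengths of simple grid paths from $x$ with no clear marker in their interior. Then $z$ or $o$ is within $3s\max\{1,n\rho_x\}$ of $x$.

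The component $V$ lies between two consecutive seed rings, so $|z|\le3|x|$ and $|z-x|\le4|x-o|$. Either way,

$$|z-x|\le12s\max\{1,n\rho_x\}.$$

At most $4\cdot3^{\lceil r/\sigma\rceil}$ simple grid paths of length $r$ start at $x$. Each has at least $Anr-1$ markers in its interior. Since $1/\sigma\le n$,

$$\mathbb P(\rho_x>r)\le24\,(3\cdot2^{-A})^{nr}.$$

The disk around $x$ that contains all such $z$ therefore has expected area $O(s^2)$. By (F3), there are at most $2/\sigma$ possible points $x$ on average. This case contributes $O(s^2/\sigma)=O(s/w)$.

*Cost of Stage 2.* Let $\nu_t$ be the expected number of cells of side $t$ that are reached. If $3Q$ misses $\partial B$ and $o\notin5Q$, then $Q$ is divided only after a false acceptance. This has probability at most $|Z|2^{-h}\le1/16$. Hence $\nu_{t/2}\le O(1/t)+\nu_t/4$, and (5) gives

$$\nu_t\lesssim1/t\qquad(s\le t\le\sigma). \tag{6}$$

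A cell of side $t=ks$ costs $O(w/k+tn/\sqrt k)$ samples on average. It costs distance $O(t\sqrt{w/k})$, including the moves of the recursion. Summing over the powers of two $k\le w$ gives

$$\mathbb EN\lesssim\sum_k\Big(\frac{w}{k^2s}+\frac n{\sqrt k}\Big)\lesssim n,\qquad\mathbb ED\lesssim\sum_k\sqrt{w/k}\lesssim\sqrt w.$$

*Error of Stage 2.* Consider a searched cell $Q$ of side $t=ks$, and suppose that $a=\operatorname{area}(Q\cap\Omega_b)$ is positive. This area is mislabeled at $Q$ only if the search for $b$ fails. The uniform points include no clear point of label $b$ with probability at most $\exp(-wa/(2kt^2))$.

Choose $z\in Q\cap\Omega_b$ and apply Lemma 1 to $\Gamma=\partial(3Q)$. Both $z$ and $o$ are at distance at least $ks$ from $\Gamma$. For $k\ge4$, either alternative of the lemma gives an open arc of $\Gamma\cap\Omega_b$ of length at least $k/(3n)$. This arc contains at least $\sqrt k/3-1$ of the equally spaced points. None of them is clear with probability at most $2^{1-\sqrt k/3}$, a bound that is trivial for $k=2$.

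The two families of points are independent, and $a\exp(-wa/(2kt^2))\le kt^2/w$. By (6), the expected error of Stage 2 is at most a constant times

$$\sum_k\frac1{ks}\cdot\frac{k(ks)^2}{w}\,2^{-\sqrt k/3}=\frac sw\sum_kk^22^{-\sqrt k/3}\lesssim\frac sw.$$

*Stage 3.* For a cell $Q$ of side $s$, take $X=\partial Q\cup(Q\cap\partial B)$. If $\partial B$ lies in the interior of $Q$, add a segment joining it to $\partial Q$. Then $X$ is connected, and Theorem 2 applies with

$$\ell_Q=5+\operatorname{length}(Q\cap\partial B)/s.$$

By (6), $\mathbb E\sum_Q\ell_Q\lesssim1/s$. Each cell uses fresh samples and ranks. Stage 3 therefore uses $O((w\log w)/s)=O(n)$ samples, travels $O(\sqrt w)$, and makes error $O(s/w)$, all in expectation. ■

*Lemma 1:* Assume the hypotheses of Theorem 3. Let $\Gamma$ be a simple closed polygon with a point $z\in\Omega_b$ strictly inside it and $o$ strictly outside it. Then either $\Gamma\subset\Omega_b$, or $\Gamma\cap\Omega_b$ contains an open arc $\alpha$ whose endpoints $x$ lie on $\partial B$ and satisfy

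$$\min\{|x-z|,|x-o|\}\le3s\max\{1,n\operatorname{length}(\alpha)\}.$$

*Proof:* Suppose $\Gamma\not\subset\Omega_b$. The components of $\Gamma\cap\Omega_b$ are then open arcs with endpoints on $\partial B$. Choose $o'\in\Omega_b$ outside $\Gamma$ with $|o'-o|\le s$. Join $z$ to $o'$ by a polygonal path in the connected open set $\Omega_b$, in general position with respect to $\Gamma$. The path crosses $\Gamma$ an odd number of times, so it crosses some component $\alpha$ an odd number of times.

Close $\alpha$ by the arc of $\partial B$ given by (4), or by a single point if its endpoints coincide. This gives a simple closed curve. Since $ns\ge1$, its diameter is at most $2s\max\{1,n\operatorname{length}(\alpha)\}$. The path avoids $\partial B$, so it crosses this curve an odd number of times. Thus $z$ or $o'$ lies inside the curve, and hence in its convex hull. ■

### B. Lower Bounds

We now show that no algorithm improves either term of (3). Both constructions attach small pieces of area to a square by stems that are too thin to detect reliably.

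*Theorem 4:* Let $L=1$, $n\ge50$, and $1\le d\le\infty$. Even with noiseless samples,

$$R(n,d)\gtrsim\frac{\log(n\Lambda)}n+\frac\Lambda{d^2}.$$

*Proof:* Let $\theta$ be the power of two with $2^{-11}<n\theta\le2^{-10}$, and put $H_*=\theta n\Lambda/24$. Since $n\Lambda\ge50$ and $n\Lambda\le\omega(\theta)/\theta$, we have

$$2\theta\le H_*\le\min\{\omega(\theta)/24,\,2^{-14}\},\qquad H_*\asymp\Lambda.$$

Start with the square $S=[0,1/8]\times[-1/8,0]$. A *lobe* is the union of two closed rectangles. The first is a *stem* of width $\theta$ standing on the top side of $S$. The second is a *head* resting on the stem and covering its top. All corners lie in $\theta\mathbb Z^2$, and the lobe has width and height at most $H_*$.

We divide the top side of $S$ into *columns* and attach at most one lobe in the left half of each. By Lemma 2 below, the resulting region satisfies Assumption 1 whenever its perimeter is at most $1$.

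Each possible lobe $T$ will have a weight $\pi_T$. Write $\lambda_T$ for the perimeter that it adds. In both constructions,

$$\sum_{T\text{ in one column}}\pi_T\le\frac14,\qquad\lambda_T\le\frac14,\qquad\sum_T\pi_T\lambda_T\le\frac1{16}. \tag{7}$$

Fix an algorithm that meets the budgets. Lemma 3 below bounds its worst-case expected error from below by $W/2-Y$, where

$$W=\sum_T\pi_T\operatorname{area}(T),\qquad Y=\sup_B\ \mathbb E_B\sum_T\pi_T\operatorname{area}(T)\,\mathbf 1\{T\text{ contains a sample}\}.$$

The supremum is over regions satisfying Assumption 1. The sum includes lobes that are not part of $B$.

*The sample term.* Let $J\ge1$ be the largest integer with $J2^J\theta\le H_*$. Then $J\asymp\log(n\Lambda)$. Put $u=J\theta$, and use $\lfloor1/(16u)\rfloor\ge1/(32u)$ columns of width $2u$.

Each column has $J^2$ possible lobes, indexed by $1\le i,j\le J$. The head has width $u$ and occupies heights $[2^{j-1}u,2^ju]$. The stem occupies the $i$th of the $J$ slots of width $\theta$ below it. Give this lobe weight $2^{-j}/(4J^2)$. It adds perimeter at most $3\cdot2^ju$, so (7) holds.

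Its area is between $2^{j-1}u^2$ and $2^ju^2$. Hence

$$\frac{u^2}{8J^2}\le\pi_T\operatorname{area}(T)\le\frac{u^2}{4J^2},\qquad W\ge\frac u{256}.$$

Any point lies in the heads of at most $2J$ lobes and in the stems of at most $2J$ lobes. Therefore $Y\le nu^2/J=n\theta u\le u/1024$. The error is at least $u/1024\gtrsim\log(n\Lambda)/n$.

*The distance term.* Assume $d<\infty$. Choose powers of two $H$ and $r$ with

$$H\le H_*<2H,\qquad r\le2^{-13}H/d<2r.$$

Then $r^2/H\asymp\Lambda/d^2$. If $r^2<\theta H$, this quantity is $O(1/n)$ and is covered by the sample term. So assume $r^2\ge\theta H$, which implies $r\ge\theta$.

Use $1/(16H)$ columns of width $2H$, with an $H\times H$ box standing on the left half of each. The head is any cell of the grid $r\mathbb Z^2$ in the upper half of the box. The stem occupies any of the $r/\theta$ slots below the head. Spread weight $1/4$ uniformly over these lobes in each column.

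Each lobe adds perimeter at most $3H$, so (7) holds. Its area is between $r^2$ and $2r^2$, so $W\ge r^2/(64H)$.

The lobes whose stems contain a given point have total weight at most $\theta/(2H)$. The lobes with a given head have total weight $r^2/(2H^2)$. A path of length $D$ meets at most $9(1+D/r)$ heads, and this has expectation at most $18d/r$. Therefore

$$Y\le2r^2\Big(\frac{n\theta}{2H}+\frac{9dr}{H^2}\Big)\le\frac{26}{2^{13}}\cdot\frac{r^2}H.$$

The error is at least $W/2-Y\ge r^2/(256H)\gtrsim\Lambda/d^2$. ■

*Lemma 2:* Let $B$ be the union of $S$ and lobes that are horizontally separated by at least $\theta$. Then any distinct $x,y\in\partial B$ are joined by an arc of diameter at most $\omega(|x-y|)$.

*Proof:* The boundary is a simple polygon made of edges of $\theta\mathbb Z^2$. Put $t=|x-y|$. If $t<\theta$, the points lie on the same edge or on consecutive edges, and an arc of diameter $t$ joins them.

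Suppose $t\ge\theta$. If $x$ or $y$ is on a lobe, move it to a bottom corner of the stem, a distance of at most $2H_*$. The moved points are joined in $\partial S$ by an arc of length at most $2(t+4H_*)$. Replace the stem bases on this arc by the outlines of their lobes, and add the outlines containing $x$ and $y$. This gives a closed connected subset of $\partial B$ containing both points. Its diameter is at most

$$2t+12H_*\le\omega(t)/2+\omega(\theta)/2\le\omega(t).\qquad\blacksquare$$

*Lemma 3:* Under (7), the worst-case expected error is at least $W/2-Y$.

*Proof:* Independently in each column, choose lobe $T$ with probability $\pi_T$ and no lobe with the remaining probability. Let $\mu(\xi)$ be the probability of configuration $\xi$. Call $\xi$ *light* if it adds perimeter at most $1/4$. By Markov's inequality and (7), for each column $i$, the probability that $\xi$ is light and column $i$ is empty is at least $1/2$.

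For such a $\xi$ and any lobe $T$ in column $i$, both $\xi$ and $\xi+T$ satisfy Assumption 1. Moreover, $\mu(\xi+T)\ge\mu(\xi)\pi_T$.

Let $e_i(\xi)$ be the expected error in the vertical strip above column $i$. With the same internal randomness, the runs on $\xi$ and $\xi+T$ agree until a sample falls in $T$. If none does, the common output is wrong at almost every point of $T$ for one of the two regions. Hence

$$e_i(\xi)+e_i(\xi+T)\ge\operatorname{area}(T)\,\mathbb P_\xi(T\text{ contains no sample}).$$

The worst-case error is at least $\sum_\xi\mu(\xi)\sum_ie_i(\xi)$, summed over the configurations that satisfy Assumption 1. For fixed $i$, the configurations $\xi$ and $\xi+T$ above are all distinct. The weights in column $i$ sum to at most one, so the worst-case error is at least

$$\sum_{\xi\text{ light}}\mu(\xi)\sum_{i\text{ empty in }\xi}\ \sum_{T\text{ in }i}\pi_T\big[e_i(\xi)+e_i(\xi+T)\big]\ge\frac W2-Y.\qquad\blacksquare$$

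## IV. Consequences for Sampling Cost

We now specialize Theorem 1, with $L=1$. Taking $\omega(t)=1+50t$ gives the rate when nothing is known about necks.

*Corollary 1:* Over all simple closed curves through $o$ of length at most $1$, and for $n,d\ge K$,

$$R(n,d)\asymp\frac{\log n}n+\frac1{d^2}.$$

Thus small error $\varepsilon$ requires order $\varepsilon^{-1}\log(1/\varepsilon)$ samples and order $\varepsilon^{-1/2}$ distance, and CuPS attains both at once. No algorithm with bounded travel has error tending to zero uniformly on this class.

The next result identifies the moduli for which the performance of CuP can be matched.

*Corollary 2:* Fix a neck modulus $\omega$. For $n\ge K$, we have $R(n,K)\asymp\Lambda$. As $n\to\infty$, the following are equivalent:

1. $R(n,K)=O(1/n)$;
2. $R(n,\infty)=O(1/n)$;
3. $\omega(t)=O(t)$ as $t\to0$.

The constants in these three statements may depend on $\omega$.

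*Proof:* At $d=K$, the second term of (3) dominates up to a constant. At $d=\infty$, the rate is $\log(n\Lambda)/n$. Either rate is $O(1/n)$ exactly when $n\Lambda$ is bounded. ■

For quasicircles with a given three-point constant, CuPS therefore achieves error $O(1/n)$ with bounded travel, and noise costs no logarithmic factor. For any modulus with $\omega(t)/t$ unbounded, no amount of travel achieves this error.

Finally, consider the mission time $T_sN+T_tD$ used in [1], where $T_s$ is the time per sample and $T_t$ is the time per unit distance.

*Corollary 3:* Let $\omega(t)=50\max\{t,t^\beta\}$ with $0\le\beta<1$, and let $T_s,T_t>0$. For sufficiently small $\varepsilon$, the least worst-case expected mission time needed for worst-case expected error $\varepsilon$ is, up to constants depending on $p$ and $\beta$,

$$T_s\,\frac{\log(1/\varepsilon)}\varepsilon+T_t+T_s^{\frac\beta{2+\beta}}\Big(\frac{T_t^2}\varepsilon\Big)^{\frac1{2+\beta}}.$$

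*Proof:* Any such algorithm needs $d\ge1/16$. Indeed, $S$ and $[0,1/4]\times[-1/8,0]$ both satisfy Assumption 1, agree at distances less than $1/8$ from $o$, and differ in area $1/64$. If $d<1/16$, the sensor stays in that range with probability at least $1/2$, so its error is at least $1/256$ on one of the two regions.

Since $\Lambda\asymp n^{-\beta}$, Theorem 1 now shows that, up to constants, the necessary and sufficient conditions are

$$n\gtrsim\varepsilon^{-1}\log(1/\varepsilon),\qquad d\gtrsim1,\qquad n^\beta d^2\gtrsim1/\varepsilon.$$

Let $F$ be the third term in the statement. The last condition and the weighted arithmetic–geometric mean inequality give $T_sn+T_td\gtrsim F$. Conversely, all three conditions hold for $n\asymp\varepsilon^{-1}\log(1/\varepsilon)+F/T_s$ and $d\asymp1+F/T_t$. ■

When $\beta>0$ and the third term dominates, the optimal sensor takes more samples than the target accuracy alone requires. The extra samples expose thinner necks, and this shortens the flight.

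## V. Conclusion

We have determined the joint dependence of the minimax area error on samples and distance for simple closed curves of finite length, under every neck modulus and bounded measurement noise. The geometry enters through a single number, the size of the piece that a neck of width $L/n$ can cut off. Boundary following supplemented by scouts is optimal throughout the range of Theorem 1.

The guarantees are in expectation, the constants have not been optimized, and the algorithm has not been tested on field data. CuPS also needs bounds on the boundary length and the neck scale. Natural next questions are the cost of adapting to an unknown modulus and the corresponding tradeoff for a boundary that moves during the mission.
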